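# What Does an Idle Layer Cost a Transformer? Depth Laws for the Learning Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bayesian asymptotics of a neural network, the learning coefficient $\lambda$ takes the place of half the parameter count. It is now routinely estimated for Transformers, yet to our knowledge its growth with depth has not been determined for any smooth nonlinear architecture. For linear and ReLU networks it stays bounded as redundant layers are added. We show that Transformers with softmax attention and gated MLPs behave differently. **(a)** When the depth $D$ is small relative to the width $d$, we find the leading term exactly: each redundant block costs half the size of its output matrices. **(b)** At fixed width and context length $n$, we prove matching bounds of order $D^{\nu d/(\nu d+1)}/\nu^{1+1/d}$, where $\nu=\min\{n,\lceil\log D\rceil\}$. **(c)** We examine how masking, normalization and learnable gains affect these conclusions.

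## 1 Introduction and Related Work

The minimizers of an overparameterized network form a singular set, near which the Hessian does not determine how much volume has low loss. Singular learning theory measures that volume by an exponent, the *learning coefficient* $\lambda$. With $S$ samples, the Bayes free energy has complexity term $\lambda\log S$, and the expected Bayes generalization error is asymptotic to $\lambda/S$ (Watanabe, 2009). A regular model with $P$ parameters has $\lambda=P/2$.

**Is unused depth free?** One proposed explanation for the success of deep networks is that $\lambda\ll P/2$ (Wei et al., 2022). The basic test is to fix a teacher, make the student deeper, and ask what the extra layers cost.

**Aim.** We answer this question for Transformers. The lower bounds must cover every way of representing the teacher, including those in which nontrivial blocks cancel one another.

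**Prior work on learning coefficients.** ***(a)*** *Exact values* are known for reduced-rank regression and for one-input shallow tanh networks (Aoyagi & Watanabe, 2005a,b). They are also known for deep linear networks, where they are bounded in depth (Aoyagi, 2024; Pepin Lehalleur & Rimányi, 2024). ***(b)*** *Upper bounds* are known for deep ReLU networks. With skip connections, these bounds do not depend on the number of redundant layers (Nagayasu & Watanabe, 2023a,b).

**Transformer-related studies.** The estimator of Lau et al. (2025) has been used to track Transformer training (Hoogland et al., 2024). Henry et al. (2025) and Konda (2026a,b) describe generic fibers of attention networks. Konda (2026a) also computes how the Jacobian degenerates for deep single-head attention. Ormaniec et al. (2025) derive the Hessian of one layer. These results do not give the volume exponent of a deep network at a smaller teacher.

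**Goals and contributions.**

**(i)** We determine $\lambda$ to leading order for wide Transformers. In this regime, every teacher has $\lambda\ge(\tfrac14-o(1))P/2$ (Theorem 1).

**(ii)** We determine its order for deep Transformers, uniformly in the context length. It is unbounded but sublinear in depth (Theorem 2).

**(iii)** We extend the first result to causal decoders, and give architectural changes that break each law (Section 4).

## 2 Setup and Background

**Transformer blocks.** An input $X$ consists of $n\ge3$ tokens $x^{(i)}\in\mathbb R^d$, with $d\ge2$. A block applies two residual sublayers:

$$
x^{(i)}\mapsto x^{(i)}+\sum_{h=1}^H V_h\sum_{j=1}^n\operatorname{softmax}_j\!\big(x^{(i)\top}A_hx^{(j)}\big)\,x^{(j)},
\qquad
x^{(i)}\mapsto x^{(i)}+B\big(\sigma(Gx^{(i)})\odot Ux^{(i)}\big).
$$

Here $A_h=Q_hK_h^\top$ and $V_h=O_hW_h^\top$, with $Q_h,K_h,O_h,W_h\in\mathbb R^{d\times r}$. The MLP weights are $G,U,B^\top\in\mathbb R^{w\times d}$, and $H,r,w\ge1$. The activation is real analytic with $\sigma(0)=0\neq\sigma'(0)$, which covers SwiGLU and GEGLU.

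A block has $p=d(4Hr+3w)$ parameters. The student $F_\theta$ has $D$ blocks and $P=Dp$ parameters, which range over $\Theta=[-R,R]^P$ with $R\ge2$.

**Teacher and learning coefficient.** The teacher $F^*$ has $D_0\le D$ such blocks, with weights in $(-R,R)$. The case $D_0=0$ is the identity. We call $F^*$ *non-degenerate* if its Jacobian at $X=0$ is invertible, which holds for almost all weights.

Inputs have a density and bounded support, and labels carry standard Gaussian noise. Let $\mathcal L(\theta)=\mathbb E\|F_\theta(X)-F^*(X)\|^2$. For any smooth positive prior on $\Theta$, the learning coefficient is characterized by (Watanabe, 2009, Chapter 7)

$$
\operatorname{vol}\{\theta\in\Theta:\mathcal L(\theta)\le\varepsilon^2\}=\varepsilon^{2\lambda+o(1)}\qquad(\varepsilon\to0).\tag{1}
$$

**Attention moments and jets.** Derivatives of softmax attention are expressed by central moments of the tokens (see Ormaniec et al., 2025). If the tokens have mean $m$ and covariance $\Sigma$, then

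$$
\sum_j\operatorname{softmax}_j\!\big(x^{(i)\top}Ax^{(j)}\big)x^{(j)}=m+\Sigma A^\top x^{(i)}+O(\|A\|^2\|X\|^5).\tag{2}
$$

We write $j^kF$ for the *$k$-jet* of $F$, that is, its Taylor polynomial of degree $k$ at $X=0$. Rescaling the data is equivalent to rescaling some of the weights. If $\theta^\rho$ is obtained by multiplying every $Q_h$, $K_h$ and $G$ by $\rho$, then

$$
F_{\theta^\rho}(X)=\rho^{-1}F_\theta(\rho X).\tag{3}
$$

## 3 Depth Dependence of the Learning Coefficient

We give one theorem for each regime and defer the proofs to the appendix.

**Theorem 1 (Wide Transformers).** *Let $s_1=\min_{q\in\mathbb N}(3qr+DH/q^2)$ and $s_2=\lceil\sqrt{Dw}\,\rceil$. For every teacher,*

$$
D\big[Hr(d-s_1)+w(d-s_2)\big]\;\le\;2\lambda\;\le\;D_0p+(D-D_0)\,d\,(Hr+w).
$$

*In particular, let $d\to\infty$ with $Hr,w=O(d)$, $r,D=o(d)$ and $D_0=o(D)$. Then*

$$
\lambda=\big(\tfrac12+o(1)\big)\,Dd\,(Hr+w).
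$$

The last claim follows by taking $q=\lceil(DH/r)^{1/3}\rceil$, which gives $s_1\le3r+4(DHr^2)^{1/3}=o(d)$.

**Theorem 2 (Deep Transformers).** *There are $c,C,D_1>0$, depending only on $d$, such that the following holds for all $D\ge D_1$, all $n\ge3$ and every non-degenerate teacher. With $\nu=\min\{n,\lceil\log D\rceil\}$,*

$$
c\,\Phi\;\le\;\lambda\;\le\;Cp\,(D_0+\Phi),\qquad\text{where}\quad\Phi=\frac{D^{\nu d/(\nu d+1)}}{\nu^{1+1/d}}.
$$

Both lower bounds allow $D_0=D$. They therefore also bound the local learning coefficient at any interior parameter, provided it is non-degenerate in the case of Theorem 2.

### 3.1 Wide Transformers Pay for Every Block

A block can be switched off by zeroing its output matrices $O_h$ and $B$. Theorem 1 says that, to leading order, no cancellation among blocks is cheaper. Its proof uses only the quadratic and cubic terms of the network (Appendix B).

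The bounds are informative at practical sizes. Take $d=4096$, $D=H=32$, $r=128$ and $w=11008$. Choosing $q=2$ gives $\lambda\ge0.25\cdot P/2$ for every teacher, while the identity teacher has $\lambda\le0.31\cdot P/2$.

### 3.2 Deep Transformers Let Their Blocks Cancel

The invertible $k$-jets of Transformers lie in a Lie group of dimension $N_k+d^2$, described in Appendix C. This dimension does not depend on depth, and it controls $\lambda$ from both sides.

**Proposition 3.** *There are $c>0$ and $\ell\in\mathbb N$, depending only on $d$, such that for every $k\ge3$:*

1. *If $D-D_0\ge4\ell N_k+d$, then $2\lambda\le pD_0+N_k+d^2+pD/k$.*
2. *If $D\ge\ell$ and the teacher is non-degenerate, then $\lambda\ge c\min\{N_k,\,D/k\}$.*

**The upper bound.** The redundant blocks jointly match the $k$-jet of the identity, at cost $N_k+d^2$. Equation (3) with $\rho=\varepsilon^{1/k}$ then suppresses the higher terms, at cost $pD/k$. Watanabe (2001) uses a related trade-off for shallow networks. In a composition, the difficulty is that the matching equations must have a nonsingular *real* solution. We construct one from exactly invertible blocks.

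**The lower bound.** The jets of the successive partial networks form a random walk on the group. Suppose the walk can be conditioned to end at the teacher at a small entropy cost. Then some step is cheap both forwards and backwards. Repeating that step in alternating directions generates more entropy than the conditioned walk contains, which is a contradiction.

That repeated convolution improves singularities is known from Glazer and Hendel (2021). Here we need the sharp rate, of order $1/k$ per block.

### 3.3 Long Contexts Leave Less Room for Cancellation

More tokens expose more independent Taylor coefficients, so $N_k$ grows faster. For a fixed teacher and block size, Theorem 2 gives:

| Context length | Learning coefficient |
|---|---|
| fixed $n$ | $\Theta\big(D^{nd/(nd+1)}\big)$ |
| $n\ge\log D$ | $\Theta\big(D/(\log D)^{1+1/d}\big)$ |

> Redundant Transformer blocks are not free. Their average cost tends to zero with depth, but only at a polylogarithmic rate once the context has logarithmic length.

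## 4 Impact of Architectural Choices on the Learning Coefficient

### 4.1 Causal Masking and Normalization

**Proposition 4.** *Give the blocks a causal mask. Optionally, add rotary position embeddings, and apply $x\mapsto x/\sqrt{|x|^2/d+\epsilon_0}$, with $\epsilon_0>0$, to the input of each residual branch. Then Theorem 1 holds for every non-degenerate teacher.*

### 4.2 Learnable Gains

**Remark 5.** Suppose the input of each branch is also multiplied by a learnable gain vector whose prior covers zero. A block is then $\mathrm{id}+O(\varepsilon)$ whenever its two gains are $O(\varepsilon)$. Hence

$$
2\lambda\le D_0(p+2d)+2d(D-D_0).
$$

Gains add no expressivity, but for $Hr,w\asymp d$ they lower the cost of a redundant block from $\Theta(d^2)$ to $O(d)$.

### 4.3 Scalar Tokens without an MLP

**Remark 6.** Sublinear growth is not automatic. Take $d=1$, remove the MLP, and use the identity teacher. On inputs $(z,-z,0,\dots,0)$, block $l$ acts as $z\mapsto z+c_lz^3+O(z^7)$, where $c_l=\frac2n\sum_hV_hA_h$. The network therefore acts as

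$$
z+\Big(\sum_lc_l\Big)z^3+3\Big(\sum_{l<l'}c_lc_{l'}\Big)z^5+O(z^7).
$$

By Lemma A.1, $\mathcal L\le\varepsilon^2$ forces $\sum_lc_l^2=O(\varepsilon)$. Each $c_l$ is multilinear in the weights of its own block, so this event has volume at most $\varepsilon^{D/2-o(1)}$. Thus $\lambda\ge D/4$.

## 5 Conclusion

**Summary.** We determined the learning coefficient of wide Transformers to leading order, and that of deep Transformers up to constant factors.

**Discussion.** **(i)** Depth-independent bounds for linear and ReLU networks do not carry over to smooth Transformers. **(ii)** In the regime of Theorem 1, singularities improve the asymptotic Bayes error by a factor of at most $4+o(1)$. A much smaller numerical estimate in this setting cannot be the limit in (1).

**Limitations.** Theorem 2 concerns unmasked blocks without biases or normalization. Its constants are not sharp in the block size, so the crossover between the two regimes remains open. We assume continuous inputs, and the sample size tends to infinity before the architecture grows.

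## Appendix A: Known Definitions and Properties

**Singularity exponents.** For a tuple $f$ of holomorphic germs at $z$, let $c_z(f)$ be the supremum of those $c$ for which $|f|^{-2c}$ is integrable on a complex neighborhood of $z$. It is unchanged by coordinate changes and by rescaling the entries of $f$.

- **(S1)** If $f_t\to f_0$ uniformly near $z_0$ and $z_t\to z_0$, then $\liminf c_{z_t}(f_t)\ge c_{z_0}(f_0)$ (Demailly & Kollár, 2001).
- **(S2)** A tuple of $M$ nonconstant squarefree monomials in disjoint variables has $c_0=M$, because exponents add over disjoint sets of variables (ibid.).
- **(S3)** If $f$ and $z$ are real and $c<c_z(f)$, then $|f|^{-c}$ is integrable on a real neighborhood of $z$ (Saito, 2007).

**Polynomial vector fields.** For $d\ge2$, the homogeneous fields on $\mathbb R^d$ of a given positive degree split into two non-isomorphic irreducible $\mathrm{GL}_d$-modules. These are the divergence-free fields and the polynomial multiples of $\sum_ax_a\partial_a$. Hence:

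- **(V)** The orbit of a homogeneous field that lies in neither summand spans all fields of that degree.

**Entropy.** We write $\operatorname{Ent}$ for Shannon entropy. For a random point $Z$ of a box, let

$$
\mathcal D(Z\mid Y)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Z\mid Y)\,\|\,\text{uniform}\big).
$$

This quantity is nonnegative and obeys the chain rule. Moreover,

$$
\mathcal D(Z\mid Y,Y')=\mathcal D(Z\mid Y)+I(Z;Y'\mid Y),\qquad I(Z;Z')\le\mathcal D(Z,Z').
$$

The Donsker–Varadhan inequality states that $\mathbb Ef(Z)\le\mathcal D(Z)+\log\mathbb E_{\rm unif}\,e^f$.

The next lemma is of a standard type. It holds for every architecture in this paper.

**Lemma A.1.** *For every $k$, there is a $C$ such that $|j^kF_\theta-j^kF^*|^2\le C\mathcal L(\theta)$ on $\Theta$.*

*Proof.* Both sides are analytic in $\theta$. If the claim fails, the curve selection lemma gives an analytic curve $\theta(t)$ along which the left side is nonzero for $t>0$ and $\mathcal L/|j^kF_\theta-j^kF^*|^2\to0$.

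Write $F_{\theta(t)}-F^*=t^ag(t,\cdot)$, with $g$ analytic and $g(0,\cdot)\not\equiv0$. The jet difference is $O(t^a)$. Since the inputs have a density, $\mathcal L\sim t^{2a}\,\mathbb E\|g(0,X)\|^2$ with a positive coefficient. This is a contradiction. ∎

## Appendix B: Wide Transformers

### B.1 Proof of Theorem 1

**Upper bound.** Keep the first $D_0$ blocks within $\varepsilon$ of the teacher. In the other blocks, keep $O_h$ and $B$ within $\varepsilon$ of zero and leave the remaining weights free. Then $\mathcal L=O(\varepsilon^2)$, and (1) gives the bound.

**Two observable tensors.** Feed in $X=(z,-z,0,\dots,0)$ and subtract output token 3 from output token 1. Every hidden state is $X+O(|z|^2)$, and its quadratic part does not depend on the queries. The term $m$ in (2) cancels from the difference, and $\Sigma=\frac2nzz^\top+O(|z|^3)$. Summing the residual increments, the difference equals

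$$
z+\sigma'(0)T_2(z)+\tfrac2nT_3(z)+R_3(z)+O(|z|^4).
$$

Here $R_3$ is cubic and does not depend on the queries, and

$$
T_2=\sum_{i=1}^{Dw}\mathbf b_i(\mathbf g_i\!\cdot\!z)(\mathbf u_i\!\cdot\!z),\qquad
T_3=\sum_{j=1}^{DH}\sum_{s,s'=1}^r\mathbf o_{js}(\mathbf w_{js}\!\cdot\!z)(\mathbf q_{js'}\!\cdot\!z)(\mathbf k_{js'}\!\cdot\!z).
$$

The bold letters are the weight vectors of neuron $i$ and the columns of the matrices of head $j$.

**Selecting coefficients.** We use a Voronoi weighting, as in Draisma (2008). Give each summand an integer *offset* $v$, with one entry for each of its vector factors.

- The neurons receive distinct offsets $(\alpha,0,\beta)$ with $0\le\alpha<s_2$ and $1\le\beta\le s_2$.
- Label the heads by distinct triples $(i_1,i_2,i_3)\in[q]\times[q]\times[\lceil DH/q^2\rceil]$. The summand $(j,s,s')$ receives $(\alpha,-\alpha,\gamma+\beta,\gamma-\beta)$, where
$$\alpha=(i_1-1)r+s,\qquad\beta=(i_2-1)r+s',\qquad\gamma=qr+i_3-1.$$

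Let $\tilde v$ denote $v$ with its mean subtracted from every entry. Within each tensor, three properties hold:

1. Different summands have different $\tilde v$.
2. The entries of $v$ after the first are distinct, and always appear in the same relative order.
3. The entry of $\tilde v$ attached to a factor depends only on that factor. For attention this holds because the mean is $\gamma/2$.

By property 3, we may give coordinate $a$ of each factor the weight $-(a-\tilde v_{\rm factor})^2$.

Take any neuron, or any attention summand with $s=s'$. Take any integer $t$ for which $\pi=v+t\mathbf 1$ has all its entries in $[d]$. Select the coefficient of $z_{\pi_2}z_{\pi_3}$, respectively $z_{\pi_2}z_{\pi_3}z_{\pi_4}$, in output coordinate $\pi_1$. There are at least $d-s_2$ choices of $t$ for a neuron, and at least $d-3qr-DH/q^2$ for an attention summand. For the best $q$, the number $M$ of selected coefficients is therefore at least the claimed lower bound.

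A monomial in a selected coefficient corresponds to an offset $v'$ and a rearrangement $\pi'$ of $\pi$ that fixes the first entry. Its weight is

$$
-|\pi'-\tilde v'|^2=\text{const}-|\tilde\pi'-\tilde v'|^2.
$$

By properties 1 and 2, the unique maximum is at $\pi'=\pi$ and $v'=v$. The resulting $M$ leading monomials are squarefree and use disjoint variables.

**Degeneration.** Let $f$ be the corresponding $M$ Taylor coefficients of the output difference, minus their teacher values. Fix a minimizer $\theta_0$.

First replace every query matrix $Q$ by $Q/t$, multiply the cubic equations by $t$, and let $t\to0$. This removes all terms other than $T_3$ from those equations, while the base point converges.

Next add a large constant to all weights, so that they become positive numbers $\omega$. Substitute $\theta_i\mapsto t^{-\omega_i}\theta_i$, normalize each equation by its leading power of $t$, and let $t\to0$. The equations converge to their leading monomials, and the base point converges to $0$.

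Applying (S1) twice and then (S2) gives $c_{\theta_0}(f)\ge M$. By (S3), Lemma A.1 and compactness, $\operatorname{vol}\{\mathcal L\le\varepsilon^2\}=O(\varepsilon^c)$ for every $c<M$. Hence $2\lambda\ge M$. ∎

### B.2 Proof of Proposition 4

The upper bound is unchanged. For the lower bound, use $X=(0,\dots,0,z)$. The first $n-1$ tokens remain zero. Write the normalized last token as $\hat z=c_0z+O(|z|^3)$, where $c_0>0$. Attention acts by

$$
z\mapsto z+\sum_hV_h\hat z\;\psi(\hat z^\top A_h\hat z),\qquad\psi(s)=\frac{e^s}{n-1+e^s}.
$$

Rotary embeddings do not change these scores. Put

$$
E_0=I,\qquad E_l=\Big(I+\frac{c_0}n\sum_hV_{lh}\Big)E_{l-1}.
$$

Non-degeneracy makes every $E_l$ invertible near a minimizer. In block $l$, use the variables

$$
\tilde O=E_l^{-1}O,\quad(\tilde W,\tilde Q,\tilde K)=E_{l-1}^\top(W,Q,K),\quad\tilde B=E_l^{-1}B,\quad\tilde G=GE_l,\quad\tilde U=UE_l.
$$

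This is an analytic change of coordinates. Its inverse is recovered recursively from

$$
E_l=E_{l-1}\Big(I-\frac{c_0}n\sum_h\tilde O_h\tilde W_h^\top\Big)^{-1}.
$$

The last output token, multiplied by $E_D^{-1}$, is a composition of maps with identity linear part. In the new variables, its quadratic part is $c_0^2\sigma'(0)T_2$. Its cubic part is $c_0^3\psi'(0)T_3$ plus analytic terms that do not depend on the queries, and $\psi'(0)\ne0$.

By Lemma A.1, these coefficients are within $O(\sqrt{\mathcal L})$ of constants. The selection and degeneration of Section B.1 now apply unchanged. ∎

## Appendix C: The Group of Transformer Jets

### C.1 The Group and Its Lie Algebra

We use the coordinates $m$ and $y^{(i)}=x^{(i)}-m$. Subscripts denote coordinates in $\mathbb R^d$.

A permutation-equivariant map preserves constant sequences. At such a sequence, its derivative has the form

$$
(\delta m,\delta y^{(i)})\mapsto\big(J_1(m)\,\delta m,\;J_2(m)\,\delta y^{(i)}\big).
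$$

Let $\mathcal G_k$ consist of the invertible equivariant $k$-jets that fix $0$, have $J_2(0)=I$, and have $\det J_1/\det J_2$ constant up to terms of degree at least $k$. By the chain rule, $\mathcal G_k$ is a closed subgroup of the group of invertible jets.

An MLP sublayer has $J_1=J_2$ and identity linear part. An attention sublayer has $J_1=I+\sum_hV_h$ and $J_2=I$. Thus every invertible Transformer jet lies in $\mathcal G_k$.

Let $\mathfrak n$ be the space of equivariant polynomial vector fields that have no terms of degree below two and satisfy $\operatorname{tr}J_1=\operatorname{tr}J_2$. Let $\mathfrak n_k$ be its truncation at degree $k$, and put $N_k=\dim\mathfrak n_k$. Linearizing the defining conditions shows that the Lie algebra of $\mathcal G_k$ lies in $\mathfrak{gl}_d\oplus\mathfrak n_k$, where $\mathfrak{gl}_d$ acts on $m$. Section D.1 shows that equality holds.

### C.2 Shears Generate the Nonlinear Directions

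**Notation.** Let $\mu_\alpha=\frac1n\sum_i(y^{(i)})^\alpha$, and abbreviate $\mu_{e_a+e_b}$ to $\mu_{ab}$. Let $\mathcal B$ be the algebra generated by these moments, and let $\mathcal B_+$ be its elements without constant term. Put $\mathcal I=\mathcal B_+\mathbb R[m]$. We use three kinds of field:

- The *token-wise* field $x^\beta\partial_c$ moves token $i$ by $(x^{(i)})^\beta e_c$.
- The field $T_c=\partial/\partial m_c$ translates all tokens.
- For $|\beta|\ge1$, the field $\eta_{\beta,c}$ moves token $i$ by $((y^{(i)})^\beta-\mu_\beta)e_c$.

Multisymmetric polynomials are generated by power sums. Hence the equivariant fields are spanned over $\mathcal B[m]$ by the $T_c$ and the $\eta_{\beta,c}$. Direct computation gives

$$
x^\beta\partial_c=\sum_{\gamma\le\beta}\binom\beta\gamma m^\gamma\big(\mu_{\beta-\gamma}T_c+\eta_{\beta-\gamma,c}\big),\qquad\eta_{0,c}:=0,\tag{4}
$$

$$
\eta_{\beta,c}(\mu_\alpha)=\alpha_c\big(\mu_{\alpha-e_c+\beta}-\mu_\beta\,\mu_{\alpha-e_c}\big).\tag{5}
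$$

The group $\Gamma=\mathrm{GL}_d\times\mathrm{GL}_d$ acts on $m$ and $y$ separately, and on fields by conjugation. Under rescaling of the coordinates of $m$, the field $m^\gamma T_c$ has weight $\gamma-e_c$, and $m^\gamma\eta_{\beta,c}$ has weight $\gamma$. A $\Gamma$-invariant space contains the weight components of its elements.

Let $\mathfrak s_2$ be the span of the $\Gamma$-orbit of the shear $x_1^2\partial_2$. Let $\mathfrak g$ be the span of the orbits of all token-wise quadratic fields and of $\mu_{12}x_1\partial_2$. The next lemma is in the spirit of Andersén and Lempert (1992).

**Lemma C.1.** *The smallest space $\mathfrak m$ with $\mathfrak g\subseteq\mathfrak m$ and $[\mathfrak s_2,\mathfrak m]\subseteq\mathfrak m$ contains $\mathfrak n$.*

*Proof.* Let $\mathfrak s$ be the Lie algebra generated by $\mathfrak s_2$. Both $\mathfrak s$ and $\mathfrak m$ are $\Gamma$-invariant. Also $\mathfrak s\subseteq\mathfrak m$ and $[\mathfrak s,\mathfrak m]\subseteq\mathfrak m$. Separate the weights in

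$$
x_1^2\partial_2=m_1^2T_2+\mu_{11}T_2+2m_1\eta_{e_1,2}+\eta_{2e_1,2}
$$

and apply $\Gamma$. This shows that $\mathfrak s_2$ contains:

- $m_1^2T_2$ and all $\mu_{ab}T_c$;
- all $m_ah$, where $h=\sum_{b,c}h_{cb}\,\eta_{e_b,c}$ has a traceless coefficient matrix;
- all $\eta_{e_a+e_b,c}$ with $c\notin\{a,b\}$.

**Step 1: $\mathcal B_+T_c\subseteq\mathfrak s$.** Consider the space of $f\in\mathcal B_+$ such that $fT_c\in\mathfrak s$ for all $c$. It contains the $\mu_{ab}$. It is closed under products, because

$$
[fT_1,[gT_1,m_1^2T_2]]=2fg\,T_2.
$$

It is also closed under the derivations $\eta=\eta_{e_a+e_b,c}$ listed above, because $[\eta,fT_{c'}]=\eta(f)T_{c'}$.

Every $\alpha'$ with $|\alpha'|\ge3$ can be written as $\alpha-e_c+e_a+e_b$, with $\alpha_c\ge1$ and $c\notin\{a,b\}$. When $d=2$, take $a=b$. Equation (5) and induction on $|\alpha'|$ now give all the moments.

**Step 2: $\mathcal IT_c\subseteq\mathfrak m$.** Separating the weights in $\mu_{12}x_1\partial_2$ gives $\mu_{12}\eta_{e_1,2}\in\mathfrak m$. Since

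$$
[\mu_{12}T_1,\,m_1\eta_{e_1,2}]=\mu_{12}\eta_{e_1,2}-\mu_{11}m_1T_1,
$$

we obtain $\mu_{11}m_1T_1\in\mathfrak m$.

Let $\mathcal J=\{f\in\mathcal B[m_2]:fm_1T_1\in\mathfrak m\}$. It contains all $\mu_{ab}$ by $\Gamma$-invariance. The fields $m_2h$, $gT_2$ with $g\in\mathcal B_+$, and $\eta$ all lie in $\mathfrak s$ and commute with $m_1T_1$. They therefore preserve $\mathcal J$ as derivations.

Applying $m_2h$ repeatedly gives all $m_2^j\mu_{ab}$. Applying $gT_2$ then gives the ideal of $\mathcal B[m_2]$ generated by the second moments. The Leibniz rule and the induction from Step 1 extend this to the ideal generated by all $\mu_\alpha$ with $|\alpha|\ge2$.

Thus $g\,m_2^jm_1T_1\in\mathfrak m$ for all $g\in\mathcal B_+$ and $j\ge0$. Fact (V), applied in the variable $m$, and Step 1 complete this step.

**Step 3: token-wise fields.** For $j\ge2$,

$$
[x_1^2\partial_2,\,x_2^j\partial_2]=j\,x_1^2x_2^{j-1}\partial_2.
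$$

By (V) and induction, $\mathfrak m$ contains every token-wise field of degree at least two. Reduce (4) modulo $\mathcal IT_c$, separate the weights, and apply $\Gamma$. We find that $\mathfrak m$ contains

$$
m^\gamma\eta_{\beta,c}\ \ (|\beta|\ge2),\qquad
m^\gamma h\ \ (|\gamma|\ge1),\qquad
m^\beta T_c+\beta_cm^{\beta-e_c}\eta_{e_c,c}\ \ (|\beta|\ge2).\tag{6}
$$

**Step 4: moment coefficients.** For $g\in\mathcal B_+$ and $\zeta$ in (6), equation (5) gives

$$
[gT_1,\zeta]\equiv g\,\partial\zeta/\partial m_1\pmod{\mathcal IT_1}.
$$

Together with Step 2, this yields $\mathcal I\eta_{\beta,c}\subseteq\mathfrak m$ for all $\beta$ and $c$.

The fields in (6), $\mathcal IT_c$ and $\mathcal I\eta_{\beta,c}$ all satisfy $\operatorname{tr}J_1=\operatorname{tr}J_2$. Modulo these fields, every equivariant field of order at least two has the form $f(m)\eta_{e_1,1}$. For that field, $\operatorname{tr}J_1-\operatorname{tr}J_2=-f$. So $f=0$ for elements of $\mathfrak n$. ∎

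### C.3 A Short Invertible Network of Full Rank

Write a network of $\ell$ blocks as $\varphi(a,b)$. Here $b$ collects the matrices $O_h,W_h$, and $a$ collects all other weights. The linear part of $\varphi(a,b)$ depends only on $b$.

**Lemma C.2.** *There are $\ell=\ell(d)$ and weights $a^\circ,b^*$ with $\varphi(a^\circ,b^*)=\mathrm{id}$ such that the following holds. For every $k\ge3$ and $N=N_k$, the map*

$$
(a_1,\dots,a_{2N})\mapsto j^k\big(\varphi(a_1,b^*)\circ\dots\circ\varphi(a_{2N},b^*)\big)
$$

*has rank $N$ at some point. At that point, every factor has an exact inverse given by $\ell$ blocks. All weights involved lie in $(-R,R)$.*

*Proof.* **Gadgets.** We use two kinds of one-parameter network, each equal to the identity at $\tau=0$.

- The MLP map $x\mapsto x+\sigma(\tau x_a)x_b\,e_c$ has velocity $\sigma'(0)x_ax_b\partial_c$. For $a=b=1$ and $c=2$, it is a *shear*, and changing the sign of its output weight inverts it exactly.
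- Take a head with $V=e_2e_1^\top$ and $A=\tau e_1e_2^\top$, followed by a block with $V=-e_2e_1^\top$ and $A=0$. By (2), the velocity is $\mu_{12}x_1\partial_2$.

The spaces $\mathfrak g$ and $\mathfrak s_2$ consist of equivariant fields of degree at most three. Their dimensions are therefore bounded in terms of $d$. Neighborhoods of the identity are Zariski dense in $\Gamma$. Hence boundedly many near-identity conjugates of the gadget velocities span $\mathfrak g$, and the conjugated shears among them can be chosen to span $\mathfrak s_2$.

Each conjugated gadget is again a short network. Indeed, an element of $\Gamma$ is a token-wise linear map composed with a map acting on $m$ alone. Conjugation by the first only changes the weights. The second, when near the identity, is a product of $d$ maps $m\mapsto(I+\mathbf oe_a^\top)m$ with $\mathbf o$ small, by the inverse function theorem. Each such map is a block with zero queries.

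Concatenating the conjugated gadgets gives an $\ell$-block network $\varphi_\tau$, whose controls $\tau$ enter only through $a$. It satisfies $\varphi_0=\mathrm{id}$, and its velocities span $\mathfrak g$. Write $s_\tau$ for $\varphi_\tau$ when only the shear controls are nonzero. Each $s_\tau$ has an exact inverse with $\ell$ blocks.

**Spanning.** Let $s_1,s_2,\dots$ be copies of $s_\tau$ with independent controls, uniform in a small cube. Put

$$
\mathcal W_t=\sum_{i=1}^t\operatorname{Ad}(s_1\cdots s_{i-1})\,\mathfrak g\;\subseteq\;\mathfrak n_k.
$$

By analyticity, each $\dim\mathcal W_t$ is almost surely constant. So for some $t\le N$, we have $\mathcal W_{t+1}=\mathcal W_t$ almost surely. Applying this equality to shifted sequences shows that $\mathcal W_j=\mathcal W_t$ for all $j\ge t$.

Let $\mathfrak m'$ be the span of $\operatorname{Ad}(s)\mathfrak g$ over all finite words $s$ in the $s_\tau$. Fix generic $s_1,\dots,s_{t-1}$ and vary the later controls. By continuity,

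$$
\mathcal W_t\supseteq\operatorname{Ad}(s_1\cdots s_{t-1})\,\mathfrak m'.
$$

The space $\mathfrak m'$ is invariant under every $\operatorname{Ad}(s_\tau)$, and hence under brackets with $\mathfrak s_2$. Lemma C.1 gives $\dim\mathcal W_N=N$.

Finally, $\mathcal W_N$ is the image of the right-translated derivative of

$$
\varphi_{\tau_1}\circ s_1\circ\dots\circ\varphi_{\tau_N}\circ s_N
$$

at $\tau_1=\dots=\tau_N=0$. ∎

## Appendix D: Proof of Proposition 3

Fix the architecture and $k$, and put $N=N_k$. In this appendix, constants inside $O(\cdot)$ may depend on everything except $\varepsilon$.

### D.1 Upper Bound

Fill the redundant blocks as follows. Use $4\ell N$ of them for the network of Lemma C.2 and its exact inverse. Use $d$ more, with $O=0$ and with the first column of $W$ running through $e_1,\dots,e_d$. Set all remaining weights to zero.

The resulting parameter $\theta_0$ computes the identity. The derivative of $\theta\mapsto j^kF_\theta$ at $\theta_0$ covers $\mathfrak n_k$, and the extra $d$ blocks supply $\mathfrak{gl}_d$. The jet map is therefore a submersion onto $\mathcal G_k$ at $\theta_0$.

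It follows that a set of parameters near $\theta_0$, of volume $\Omega(\varepsilon^{N+d^2})$, satisfies $|j^kF_\theta-\mathrm{id}|\le\varepsilon$. Apply (3) with $\rho=\varepsilon^{1/k}$. On the support of the inputs,

$$
F_{\theta^\rho}(X)=X+O(\varepsilon)+O(\rho^k)=X+O(\varepsilon).
$$

The rescaling stays inside the box and multiplies volume by at least $\varepsilon^{pD/k}$. Keeping the first $D_0$ blocks within $\varepsilon$ of the teacher costs a further factor $\Omega(\varepsilon^{pD_0})$. Now apply (1). ∎

### D.2 Two Polynomial Estimates

**Lemma D.1.** *Let $z$ be a random point of a fixed box, with $\mathcal D(z_j\mid z_{<j})\le\kappa$ for every coordinate $j$. For a fixed nonzero polynomial $f$,*

$$
\mathbb E\log\frac1{|f(z)|}\le2\kappa\deg f+O(1).
$$

*Proof.* Factor $f$ in its last variable:

$$
f=f_1(z_{<j})\prod_{i=1}^e\big(z_j-\xi_i(z_{<j})\big).
$$

The roots $\xi_i$ are complex, and $\deg f_1\le\deg f-e$. The uniform mean of $|z_j-\xi|^{-1/2}$ is bounded independently of $\xi$. The conditional Donsker–Varadhan inequality therefore bounds the contribution of each root by $2\kappa+O(1)$. Repeat the argument with $f_1$. ∎

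For $z=(b,a_1,a_1',\dots,a_{2N},a_{2N}')$, define the $k$-jet

$$
\Psi(z)=\psi_{2N}\circ\dots\circ\psi_1,\qquad\psi_t=\varphi(a_t',b)^{-1}\circ\varphi(a_t,b).
$$

Let $E(b)$ be the $d\times d$ matrix by which the linear part of $\varphi(a,b)$ acts on $m$.

**Lemma D.2.** *Some $N\times N$ minor $J$ of the Jacobian of $\Psi$ with respect to the $a$-variables has the form $f/(\det E(b))^e$. Here $e\ge0$, and $f$ is a nonzero polynomial of degree at most $C(d)Nk$.*

*Proof.* Setting $b=b^*$ and $a_t'=a^\circ$, Lemma C.2 shows that some minor is nonzero.

In one sublayer, the Taylor coefficients of degree $j$ have degree at most $j+1\le2j$ in the weights. For $\varphi$, which has $2\ell$ sublayers, the bound is $4\ell j$.

Compose $\varphi(a,b)$ on the left with the inverse of its linear part. This leaves each $\psi_t$ unchanged. The new map has identity linear part. Its coefficients of degree $j\ge2$ are polynomials of degree at most $C(d)(j-1)$ in the variables $(a,b,1/\det E(b))$.

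This last property is preserved, with the same constant, by composition and inversion. The reason is that

$$
(j_0-1)+\sum_{i=1}^{j_0}(j_i-1)=\sum_{i=1}^{j_0}j_i-1.
$$

So every coefficient of $\Psi$ has degree at most $C(d)k$ in these variables. Take the minor and clear its denominator. ∎

### D.3 Lower Bound

Let $\theta$ be uniform on $\{\mathcal L\le\varepsilon^2\}$. Put $L=\log(1/\varepsilon)$. By (1),

$$
\Lambda:=\mathcal D(\theta)=(2\lambda+o(1))L.
$$

Split the network into $M=\lfloor D/\ell\rfloor$ groups of $\ell$ blocks, followed by a remainder. Let $\theta_i$ be the weights of group $i$, and include the remainder in $\theta_{>i}$. Let $g_i$ be the $k$-jet of the first $i$ groups.

By Lemma A.1, $j^kF_\theta=j^kF^*+O(\varepsilon)$. The teacher is non-degenerate and the weights are bounded. For small $\varepsilon$, all partial networks therefore have jets in a fixed compact set of invertible jets. Composition and inversion are Lipschitz on such sets.

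Write $[g]$ for the cell of an $\varepsilon$-grid that contains $g$. We identify each cell with a representative in the compact set.

**Step 1: one step is cheap in both directions.** The cell $[g_i]$ is a function of $\theta_{\le i}$. It is also determined up to $O(1)$ choices by $\theta_{>i}$, since the later blocks must complete it to the teacher. Hence

$$
\operatorname{Ent}([g_i])\le I(\theta_{\le i};\theta_{>i})+O(1)\le\Lambda+O(1).\tag{7}
$$

Apply the chain rule in both orders. Some $i$ satisfies

$$
\mathcal D(\theta_i\mid\theta_{<i})+\mathcal D(\theta_i\mid\theta_{>i})\le2\Lambda/M.
$$

Write $\theta_i=(a,b)$, $u=[g_{i-1}]$ and $v=[g_i]$. The variable $u$ is a function of $\theta_{<i}$, and $\operatorname{Ent}(v\mid\theta_{>i})=O(1)$. Therefore

$$
\mathcal D(a,b\mid u),\ \mathcal D(a,b\mid v)\;\le\;\kappa:=2\Lambda/M+O(1),\qquad v=\varphi(a,b)\circ u+O(\varepsilon).\tag{8}
$$

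**Step 2: alternate this step.** We use conditionally independent copies, as in the entropic Balog–Szemerédi–Gowers argument (Tao, 2010). Draw $(b,u_0)$ from the law of $(b,u)$. For $t=1,\dots,2N$:

1. Draw $(a_t,v_t)$ from the law of $(a,v)$ given $b$ and $u=u_{t-1}$.
2. Draw $(a_t',u_t)$ from the law of $(a,u)$ given $b$ and $v=v_t$.

Every $u_t$ has the law of $u$. By (8), $\Psi(z)=u_{2N}\circ u_0^{-1}+O(\varepsilon)$. Let $\Psi_0$ consist of the $N$ coordinates of $\Psi$ used in the minor $J$. Then (7) gives

$$
\operatorname{Ent}([\Psi_0])\le2\Lambda+O(1).\tag{9}
$$

By (8) and the Markov property, each of $b,a_1,a_1',\dots$ has conditional divergence at most $\kappa$ given its predecessors. The chain rule gives the same bound for each scalar coordinate, and also $\mathcal D(z)\le(4N+1)\kappa$. Since $\det E(b)$ is bounded, Lemmas D.1 and D.2 give

$$
\mathbb E\log\frac1{|J(z)|}\le C(d)Nk\,\kappa+O(1).\tag{10}
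$$

**Step 3: the alternating word has large entropy.** Fix all variables other than the $N$ used in $J$. Then $\Psi_0$ is a polynomial map of bounded degree. By Bézout's theorem, it has $O(1)$ nonsingular preimages of any point. The area formula and Fubini's theorem give, for every grid cell $\mathcal C$,

$$
\int_{\Psi_0^{-1}(\mathcal C)}|J|\,dz=O(\varepsilon^N).
$$

Let $\varrho$ be the density of $z$, and let $\pi_{\mathcal C}$ be the probability that $\Psi_0\in\mathcal C$. Jensen's inequality within each cell yields

$$
\mathbb E\Big[\log\frac{|J|\,\pi_{\mathcal C}}{\varrho}\ \Big|\ \Psi_0\in\mathcal C\Big]\le-NL+O(1).
$$

Averaging over the cells gives

$$
\operatorname{Ent}([\Psi_0])\ge NL-\mathcal D(z)-\mathbb E\log\frac1{|J|}-O(1).
$$

Combine this with (9) and (10), divide by $L$, and let $\varepsilon\to0$. We obtain

$$
4\lambda\ge N\big(1-C'(d)\,k\lambda/M\big).
$$

So either $\lambda\ge M/(2C'(d)k)$ or $\lambda\ge N/8$. Since $M\ge D/(2\ell)$, the claim follows. ∎

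## Appendix E: Counting Jets and Proof of Theorem 2

All constants in this appendix depend only on $d$. Let $\mathcal M(n,k)$ count the multisets of $n$ vectors in $\mathbb Z_{\ge0}^d$ whose entries sum to at most $k$. This is the dimension of the space of permutation-invariant polynomials of degree at most $k$. We have

$$
\mathcal M(n,k-2)\le N_k\le d\,\min\{n,k+1\}\,\mathcal M(n,k).\tag{11}
$$

The lower bound uses the fields $\mu_{11}fT_1$ with $f$ invariant. For the upper bound, an equivariant map is determined by its first output token. A basis is therefore indexed by an output coordinate and a multiset with one marked value.

**Lemma E.1.** *For $k\ge1$ and $1\le\nu\le n$,*

$$
\Big(\frac{k}{d\,\nu^{1+1/d}}\Big)^{\nu d}\le\mathcal M(n,k)\le\exp\big(C_0k^{d/(d+1)}\big).
$$

*If $k\ge n^{1+1/d}$, then also $\mathcal M(n,k)\le(C_0k/n^{1+1/d})^{nd}$.*

*Proof.* For the lower bound, choose $\nu$ vectors with entries at most $k/(\nu d)$, and let the other vectors be zero. There are at least $(k/(\nu d))^{\nu d}$ choices. Each multiset arises at most $\nu!\le\nu^\nu$ times.

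For the upper bounds, the generating function for multisets gives

$$
\mathcal M(n,k)\le e^{\tau k}\prod_{\beta\ne0}\big(1-e^{-\tau|\beta|}\big)^{-1},
\qquad
\mathcal M(n,k)\le u^{-n}e^{\tau k}\prod_\beta\big(1-ue^{-\tau|\beta|}\big)^{-1}
$$

for $0<\tau\le1$ and $0<u\le\frac12$.

The logarithm of the first product is

$$
\sum_{j\ge1}\frac1j\big((1-e^{-j\tau})^{-d}-1\big)\le C\tau^{-d}.
$$

Take $\tau=k^{-1/(d+1)}$.

The logarithm of the second product is at most $2u(2/\tau)^d$. Take $\tau=n/k$ and $u=n\tau^d/2$. ∎

*Proof of Theorem 2.* Put $k_*=\nu^{1+1/d}D^{1/(\nu d+1)}$, so that $\Phi=D/k_*$.

**Lower bound.** Take $k=\lceil dk_*\rceil+2$. By (11) and Lemma E.1,

$$
N_k\ge D^{\nu d/(\nu d+1)}\ge\Phi.
$$

Proposition 3(2) gives $\lambda\ge c\,\Phi$.

**Upper bound.** If $D<2D_0$, then $\lambda\le P/2\le pD_0$. Assume from now on that $D\ge2D_0$. It suffices to find $k\ge3$ with

$$
k\ge c\,k_*\qquad\text{and}\qquad N_k\le\Phi/(16\ell).\tag{12}
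$$

Indeed, for large $D$ we then have $4\ell N_k+d\le D/2\le D-D_0$, and Proposition 3(1) gives the claim.

Choose $c_1>0$ so small that $d\,n^{2+1/d}(C_0c_1)^{nd}\le1/(16\ell)$ for all $n$. Then choose $c_2\in(0,1)$ so small that $n\le c_2\log D$ implies $D^{1/(nd+1)}\ge1/c_1$.

- If $n\le c_2\log D$, then $\nu=n$ and $c_1k_*\ge n^{1+1/d}$. Take $k=\lfloor c_1k_*\rfloor$. Equation (11) and the last bound of Lemma E.1, applied at $c_1k_*$, give (12).
- If $n>c_2\log D$, then $k_*\le C(\log D)^{1+1/d}$. Take $k=\lfloor c_3(\log D)^{1+1/d}\rfloor$ with $c_3$ small. Equation (11) and the exponential bound of Lemma E.1 give $N_k\le\sqrt D$ for large $D$, and (12) follows. ∎
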